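# Geometry of Rebalanced Representation Learning: A Sharp Skew Bound and Minority Collapse Without Class Imbalance

Claude

*Autonomous unpublished manuscript*

## Abstract

Supervised contrastive learning places the class centers of balanced data on a regular simplex. Long-tailed data skew this configuration and can merge tail centers, and the standard cure is to equalize the sample sizes. However, the theory behind this cure treats each class as a single point. We study classes that occupy spherical caps of central angles $\theta_k$, for any class distribution with imbalance factor $\rho$ and any temperature $\tau$. In the limit of large sample size and dimension, the skew is controlled by
$$\Lambda=\tau\log\rho+\max_k\cos^2\theta_k-\min_k\cos^2\theta_k .$$
If $\Lambda\le\min_k\cos^2\theta_k$, the optimal centers form a nondegenerate simplex, and any two class means have inner product below $\Lambda$. Both the bound and the condition are sharp. In particular, minority collapse needs no class imbalance. For balanced data, caps can overlap exactly when angles above $\arccos 2^{-1/4}\approx32.8^\circ$ are allowed, and centers can coincide exactly when angles above $45^\circ$ are allowed. Both failures also occur with finitely many samples in finite dimension, which disproves the separability guarantee stated for FeatRecon (Yi et al., 2025). Finally, we prove that moving one logarithm in the loss restores separability up to $45^\circ$, the best possible angle.

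## 1 INTRODUCTION

Supervised contrastive learning (Khosla et al., 2020) has a simple geometry on balanced data. At the minimum of the *supervised contrastive loss* (SC loss), each class shrinks to a point, and these points form a regular simplex (Graf et al., 2021). Imbalance breaks the symmetry. In extreme cases several small classes share one center, which is called *minority collapse* (Fang et al., 2021).

Yi et al. (2025) determined this skew for one head class and equally sized tail classes at temperature one. They also argued that separating the centers is not enough, since a class occupies a region around its center. Their method, FeatRecon, models this region as a spherical cap, the *confidence support*, and adds synthetic features from it to equalize the sample sizes. They conclude that the optimum is symmetric, and hence that $K$ supports of central angle at most $\frac12\cos^{-1}(-\frac1{K-1})$ become linearly separable.

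This conclusion applies a theorem about points to classes of positive and unequal width. The geometry of such classes has remained open: how close can the loss bring two centers, and does balancing the sizes keep them apart?

In this paper, we answer both questions sharply. The mechanism is that a class of size $N_k$ and central angle $\theta_k$ contributes about $N_ke^{\cos^2\theta_k/\tau}$ to the denominators of its own anchors. Size enters linearly, but width enters exponentially. Equalizing the sizes leaves the exponential factor untouched.

Our contributions are the following.

- We bound the skew for arbitrary class distributions, central angles and temperatures, and we give the form of the optimal configuration (Theorem 1).
- We prove that the bound is asymptotically attained, and that centers can collapse as soon as its hypothesis fails, even for equal class sizes (Theorem 2).
- We establish overlap and collapse for the finite-sample loss (Theorem 3), and find the exact angles at which rebalancing stops being safe (Corollary 1).
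- We show that a pooled form of the loss separates all supports up to the optimal angle (Theorem 4).

## 2 RELATED WORK

### 2.1 LONG-TAILED RECOGNITION

Many methods aim to restore the simplex observed by Papyan et al. (2020). They fix target centers (Li et al., 2022), average the negatives by class (Zhu et al., 2022), or draw features from fitted class distributions (Du et al., 2024; Yi et al., 2025). Jeong et al. (2026) balance both anchors and negatives, and prove that the regular simplex is then optimal for unconstrained features. Zhu et al. (2026) identify unequal feature spreads as a source of performance disparity that is separate from unequal class sizes. Our results describe what such spreads do to the contrastive optimum.

### 2.2 CONTRASTIVE LEARNING FOR LONG-TAILED DATA

Behnia & Thrampoulidis (2024) reduce the SC loss to a convex program in the Gram matrix and study step imbalance. We use their convex viewpoint and its optimality conditions. Vock et al. (2026) prove uniqueness at every temperature. Nguyen et al. (2026) treat general losses and class proportions, and give a sufficient condition for collapse with one majority class. They list thresholds for several majority classes as open. In all of these results each class is a point at the optimum, so the skew comes only from the class sizes.

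## 3 THEORETICAL ANALYSIS: CLASS SIZES AND CLASS WIDTHS JOINTLY SKEW CONTRASTIVE REPRESENTATIONS

Sec. 3.1 sets up the model. Sec. 3.2 bounds the skew and shows that the bound is sharp. All proofs are in Appendix B.

### 3.1 PRELIMINARIES

There are $K\ge4$ classes, with features on the unit sphere $\mathbb S^{h-1}$, $h\ge K$. Class $k$ has index set $B_k$ and size $N_k\ge2$. Write $N=\sum_kN_k$ and $\pi_k=N_k/N$. The imbalance factor is $\rho=\max_k\pi_k/\min_k\pi_k$.

**Definition 1** (SC loss).
$$\mathcal L_{SC}=\sum_{k=1}^K\sum_{i\in B_k}\Big[\log\sum_{j\ne i}e^{\langle z_i,z_j\rangle/\tau}-\frac1{N_k-1}\sum_{j\in B_k\setminus\{i\}}\frac{\langle z_i,z_j\rangle}\tau\Big].\tag1$$

**Definition 2** (Classes with supports). *Class $k$ has a center $\mu_k\in\mathbb S^{h-1}$ and a central angle $\theta_k\in[0^\circ,90^\circ)$. Its support is the cap $\{z\in\mathbb S^{h-1}:\langle z,\mu_k\rangle\ge\cos\theta_k\}$. Its features are*
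$$z_i=\cos\theta_k\,\mu_k+\sin\theta_k\,\nu_i,\qquad i\in B_k,$$
*where the $\nu_i$ are independent uniform unit vectors orthogonal to $\mu_k$.*

This is the feature generator of Yi et al. (2025, Eq. (15)) with the sampled angle equal to $\theta_k$. The angles are held fixed, and the centers are chosen to minimize $\mathbb E\mathcal L_{SC}$.

Let $x_k=\cos^2\theta_k$, with extremes $x_{\min}$ and $x_{\max}$. The class means have Gram matrix $A_{kl}=\cos\theta_k\cos\theta_l\langle\mu_k,\mu_l\rangle$. It ranges over all $A\succeq0$ with $A_{kk}=x_k$. Define
$$\mathcal J(A)=\sum_k\pi_k\log Z_k,\qquad Z_k=\sum_{l=1}^K\pi_le^{A_{kl}/\tau}.\tag2$$

**Proposition 1.** *For all centers,*
$$\Big|\frac1N\mathbb E\mathcal L_{SC}-\log N+\frac1\tau\sum_k\pi_kx_k-\mathcal J(A)\Big|\le\frac1{\tau^2(h-1)}+\frac{2K}N .$$

We allow arbitrary positive proportions in $\mathcal J$. Its minimizer is unique (Lemma 1), and we call it the *optimal configuration*. By Proposition 1, the Gram matrices of minimizers of $\mathbb E\mathcal L_{SC}$ converge to it as $h,N\to\infty$. Strict inequalities for its entries therefore hold for all large $h$ and $N$.

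Uniformly filled caps have the same limit, since their mass concentrates at the rim. The fully balanced loss of Jeong et al. (2026) also has the limit (2), up to a constant, with uniform $\pi$.

**Definition 3** (Skew index). *Let $\delta=x_{\max}-x_{\min}$. The skew index is $\Lambda=\tau\log\rho+\delta$.*

### 3.2 OPTIMAL REPRESENTATION CONFIGURATION

**The Extent of the Skew.** Our main theorem assumes nothing about the shape of the class distribution or the relation between sizes and widths.

**Theorem 1.** *Let $K\ge4$, $\tau>0$ and $\Lambda\le x_{\min}$. The optimal configuration satisfies:*

*(A1) The centers form a nondegenerate $(K-1)$-simplex with the origin in its relative interior.*

*(A2) With $y_k=1/Z_k$, there are $v_k>0$ such that $\sum_k\pi_kv_k\cos\theta_k\,\mu_k=0$ and*
$$A_{kl}=\tau\log\frac{v_kv_l}{y_k+y_l}\qquad(k\ne l).$$

*(A3) For all $k\ne l$,*
$$\cos\theta_k\cos\theta_l\,\langle\mu_k,\mu_l\rangle<\Lambda .$$

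**Remark 1.** For point classes, (A3) gives $\langle\mu_k,\mu_l\rangle<\tau\log\rho$ for every class distribution, the case $\tau\log\rho>1$ being trivial. Hence sizes alone cannot merge two centers unless $\rho>e^{1/\tau}$, however many majority classes there are.

**Sharpness and Collapse.** The worst case consists of a few wide classes among many tight ones. Fix $0^\circ\le\theta'\le\theta<90^\circ$, and write $x=\cos^2\theta$ and $x'=\cos^2\theta'$.

**Theorem 2.** *Fix $M\ge2$ and $r\ge0$. Let classes $1,\dots,M$ have angle $\theta$ and equal proportions. Let $H$ further classes have angle $\theta'$ and be $\rho=e^{r/\tau}$ times larger, so that $\Lambda=r+x'-x$. In each case below there is $\kappa>0$ such that, for $H=\lceil e^{\kappa/\tau}\rceil$, the optimal configuration satisfies:*

*(Case 1) $\Lambda<x$: $A_{12}\to\Lambda$ as $\tau\to0$.*

*(Case 2) $\Lambda>x$ and $\theta'<\theta$: $\mu_1=\dots=\mu_M$ for all sufficiently small $\tau$.*

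Case 1 shows that both terms of $\Lambda$ are sharp and that they add. Case 2 shows that the hypothesis of Theorem 1 is sharp. With $r=0$, it gives minority collapse for perfectly balanced data.

**Finite Samples and Finite Dimension.** These effects do not depend on passing to the limit (2).

**Theorem 3.** *Let $\theta'<\theta$, and let every class have $n$ samples. Let classes $1,\dots,M$ have angle $\theta$ and the others have angle $\theta'$.*

*(Case 1) $x'\le2x$ and $M=2$: for every $\varepsilon>0$ there are $K$ and $\tau$ such that, for all $h\ge K$ and $n\ge2$, every minimizer of $\mathbb E\mathcal L_{SC}$ has $\langle\mu_1,\mu_2\rangle>x'/x-1-\varepsilon$.*

*(Case 2) $x'>2x$ and $M\ge2$: there are $K$ and $\tau$ such that, for all sufficiently large $h$ and $n$, every minimizer of $\mathbb E\mathcal L_{SC}$ has $\mu_1=\dots=\mu_M$.*

In Case 2 the $M$ wide classes have identical feature distributions, so no classifier can tell them apart.

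**Numerical Examples.** Take $K=1000$ and $\tau=0.07$, values used for ImageNet-LT. In Example A, all classes are points and $\rho=256$. Theorem 1 keeps every pair of centers more than $67^\circ$ apart, and collapse would need $\rho>1.6\times10^6$.

In Example B, the data are balanced, two classes have angle $45^\circ$, and the rest are points. Solving the optimality conditions of Appendix B.2 numerically puts the two wide centers about $66^\circ$ apart, whereas their supports need $90^\circ$. With angle $65^\circ$ in place of $45^\circ$, the two centers coincide. No proof relies on these computations.

## 4 METHOD

### 4.1 CHALLENGES IN REBALANCED REPRESENTATION LEARNING

We can now say exactly what equal sample sizes guarantee. Let $\theta^*=\arccos2^{-1/4}\approx32.77^\circ$.

**Corollary 1.** *Consider the optimal configurations of balanced data, over all $K\ge4$, all $\tau>0$ and all central angles $\theta_k\le\bar\theta$. If $\bar\theta\le45^\circ$, the supremum of $\langle\mu_k,\mu_l\rangle$ for $k\ne l$ is $\tan^2\bar\theta$, and it is not attained. Moreover:*

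*(Case 1) $\bar\theta\le\theta^*$: the supports are always pairwise disjoint.*

*(Case 2) $\theta^*<\bar\theta\le45^\circ$: supports can overlap, but centers are always distinct.*

*(Case 3) $\bar\theta>45^\circ$: any prescribed number of centers can coincide.*

Disjoint supports are separated by the linear classifier with scores $\langle z,\mu_k\rangle-\cos\theta_k$.

**Remark 2.** The bound $\frac12\cos^{-1}(-\frac1{K-1})$ of Yi et al. (2025, Sec. 4.2) exceeds $45^\circ$ for every $K$. Theorem 3 with $\theta=45^\circ$ and $\theta'=0^\circ$ therefore gives two admissible supports whose centers are arbitrarily close at every minimizer. The guarantee becomes correct, in the limit (2), when the bound is lowered to $\theta^*$.

### 4.2 POOLED CONTRASTIVE LOSS

The SC loss gives each anchor its own normalizer, so class $k$ repels the others with its own weight $y_k$. We remove this dependence by averaging over anchors before taking the logarithm:
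$$\mathcal L_{pool}=\log\Big(\frac1N\sum_{i}\sum_{j\ne i}e^{\langle z_i,z_j\rangle/\tau}\Big)-\frac1N\sum_k\sum_{i\in B_k}\frac1{N_k-1}\sum_{j\in B_k\setminus\{i\}}\frac{\langle z_i,z_j\rangle}\tau .$$
This is the alignment and uniformity objective of Wang & Isola (2020), with positives given by labels. What is new is the guarantee below. By the proof of Proposition 1, its limit is, up to a constant, $\mathcal J_{pool}(A)=\log\sum_k\pi_kZ_k$.

**Theorem 4.** *Let the data be balanced, with $K\ge4$ and $x_{\max}\le2x_{\min}$. For every $\tau>0$, the minimizer of $\mathcal J_{pool}$ satisfies:*

*(A4) Any two off-diagonal entries of $A$ differ by at most $2\delta/(K-2)$.*

*(A5) $A_{kl}\le-(2x_{\min}-x_{\max})/(K-1)$ for all $k\ne l$.*

*In particular, if all $\theta_k\le45^\circ$, the supports have disjoint interiors.*

No loss can guarantee a larger angle for all $K$. Indeed, if $K$ caps of angle $\theta$ have disjoint interiors, then $\|\sum_k\mu_k\|^2\ge0$ forces $\cos2\theta\ge-1/(K-1)$ (Rankin, 1955).

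## 5 CONCLUSION

We have bounded the skew of supervised contrastive representations by a size term plus a width term, and shown that the bound is sharp. Rebalancing removes only the size term. The width term alone can make supports overlap above $32.8^\circ$ and merge centers above $45^\circ$. Pooling the normalizer reduces its effect to $O(1/K)$.

## A APPENDIX A

### A.1 MORE EXPLANATION OF THEOREM 1

Suppose classes $k,k'$ share one size and angle, and classes $l,l'$ share another. Then (A2) gives
$$A_{kk'}+A_{ll'}-2A_{kl}=2\tau\log\cosh\Big(\frac12\log\frac{Z_l}{Z_k}\Big).$$
When each normalizer is dominated by its own class, $Z_k\approx\pi_ke^{x_k/\tau}$. The right side is then $|\tau\log(\pi_l/\pi_k)+x_l-x_k|$ up to $O(\tau)$. The two groups must share this excess similarity. In Theorem 2, the wide classes receive all of it.

### A.2 LIMITATIONS

The classes are isotropic with fixed angles, and we use a full batch and one temperature. We do not analyze FeatRecon's re-estimation of supports or its class-wise temperatures. Theorems 1, 2 and 4 concern the limiting objectives. The condition $\Lambda>x_{\min}$ permits collapse but does not force it, and the extremal examples have $K$ exponential in $1/\tau$. In high dimension, overlapping supports with distinct centers may share little probability mass. We make no claim about the accuracy of trained networks.

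## B APPENDIX B

### B.1 PROOF OF THEOREM 1

In this subsection we divide $A$, $x_k$, $\delta$ and $\Lambda$ by $\tau$. Thus $\tau=1$, $\Lambda=\delta+\log\rho$, and the $x_k$ are arbitrary positive numbers. Let $\Pi=\operatorname{diag}(\pi)$.

#### B.1.1 STEPS OF PROOF

Lemma 1 attaches to the minimizer $A$ a matrix $T$ with
$$T\succeq0,\qquad T\Pi A=0,\qquad T_{kl}=(y_k+y_l)e^{A_{kl}/\tau}\quad(k\ne l).\tag3$$
Call $A$ *factorized* if $\operatorname{rank}T\le1$. The off-diagonal entries of $T$ are positive, so in this case $T=vv^\top$ with all $v_k>0$. For all $k,l$, including $k=l$, put
$$C_{kl}=\log\frac{v_kv_l}{y_k+y_l},\qquad D_k=x_k-C_{kk}.$$
Then (3) becomes
$$A=C+\operatorname{diag}(D),\qquad\sum_l\pi_lv_lA_{kl}=0\quad\text{for all }k.\tag4$$

**Step 1: if $A$ is factorized and all $D_k\ge0$, then all $C_{kl}<\Lambda$.** Fix $m$. Since $A_{mm}>0$, (4) gives some $k\ne m$ with $C_{mk}=A_{mk}<0$. Lemma 5 states that $C_{mm}-C_{mk}\le\Lambda$, so $C_{mm}<\Lambda$. Finally, $y_k+y_l\ge2\sqrt{y_ky_l}$ gives $C_{kl}\le(C_{kk}+C_{ll})/2$.

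**Step 2: continuation.** For $\lambda\in[0,1]$, consider the problem with diagonal $x_{\min}+\lambda(x_k-x_{\min})$ and class weights proportional to $\pi_k^\lambda$. Its skew index is $\lambda\Lambda\le x_{\min}$. Let $I$ be the set of $\lambda$ for which the minimizer is factorized and all $D_k>0$. By Lemma 1, $A$ and $T$ are continuous in $\lambda$.

- *$I$ contains $0$.* By uniqueness and symmetry, all off-diagonal entries of $A$ are equal. Since $\mathcal J$ increases with them, they equal $-x_{\min}/(K-1)$. Then $\operatorname{rank}A=K-1$, so $A$ is factorized by (3). Both $v$ and $y$ are constant, so $C_{kk}=C_{12}<0$ and $D_k>0$.
- *$I$ is open.* At a point of $I$, Lemma 2 gives $\operatorname{rank}A=K-1$. Nearby, $\operatorname{rank}A\ge K-1$, so $A$ is factorized. The $D_k$ stay positive by continuity.
- *$I$ is closed.* At a limit point, $A$ is factorized and all $D_k\ge0$. Step 1 gives $C_{kk}<\lambda\Lambda\le x_{\min}$, so all $D_k>0$.

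Hence $1\in I$.

**Step 3: conclusion.** Equation (4) gives (A2), and Step 1 gives (A3). By Lemma 2, the relation in (A2) is the only linear relation among the centers, up to scale. Its coefficients are positive, which gives (A1). $\square$

#### B.1.2 LEMMAS

**Lemma 1.** *$\mathcal J$ has a unique minimizer $A$, and there is a unique $T$ satisfying (3). Both depend continuously on $(\pi_k)$ and $(x_k)$.*

*Proof.* Each $Z_k$ contains the fixed term $\pi_ke^{x_k}$, so $\log Z_k$ is strictly convex in $(A_{kl})_{l\ne k}$. Hence $\mathcal J$ is strictly convex. In the variables $A_{kl}/\sqrt{x_kx_l}$, the feasible set is a fixed compact convex set. This gives existence, uniqueness and continuity of $A$.

The derivative of $\mathcal J$ in the variable $A_{kl}=A_{lk}$ is $\pi_k\pi_l(y_k+y_l)e^{A_{kl}}$. The matrix $\operatorname{diag}(x_k)$ is feasible and positive definite, so the KKT conditions hold. They complete these derivatives, by a diagonal, to a matrix $S\succeq0$ with $SA=0$. Put $T=\Pi^{-1}S\Pi^{-1}$. The equation $(T\Pi A)_{kk}=0$ determines $T_{kk}$ continuously. $\square$

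In Lemmas 2 to 5, $A$ is factorized and all $D_k\ge0$.

**Lemma 2.** *If all $D_k>0$, then $\operatorname{rank}A=K-1$.*

*Proof.* We use the classical infinite divisibility of Cauchy matrices (see Bhatia, 2006). If $\sum_k\alpha_k=0$, the formula $-\log y=\int_0^\infty(e^{-ty}-e^{-t})\,dt/t$ gives
$$\alpha^\top C\alpha=\int_0^\infty\Big(\sum_k\alpha_ke^{-ty_k}\Big)^2\frac{dt}t\ge0 .$$
So $A$ is positive definite on a hyperplane. It is singular by (4). $\square$

The remaining lemmas compare two classes $m\ne k$. Write $\sum'$ for a sum over $l\notin\{k,m\}$, and put
$$u=\log\frac{v_m}{v_k},\qquad\zeta=\frac{y_k}{y_m},\qquad s=x_m-A_{km},\qquad s'=x_k-A_{km},$$
$$w_l=A_{ml}-A_{kl}=u+\log\frac{y_k+y_l}{y_m+y_l}\quad(l\ne k,m),\qquad t_{mk}=C_{mm}-C_{mk}=u+\log\frac{1+\zeta}2 .$$
Then $|s-s'|\le\delta$ and $s=D_m+t_{mk}\ge t_{mk}$. Subtracting row $k$ of (4) from row $m$ gives
$${\sum}'\pi_l\frac{v_l}{v_k}w_l=\pi_ks'-\pi_me^us .\tag5$$

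**Lemma 3.** *If $v_m\le v_k$, then $y_k\le e^\Lambda y_m$.*

*Proof.* Suppose $\zeta=Z_m/Z_k>e^\Lambda$. Compare
$$Z_m=\pi_me^{x_m}+\pi_ke^{A_{km}}+{\sum}'\pi_le^{A_{ml}},\qquad Z_k=\pi_ke^{x_k}+\pi_me^{A_{km}}+{\sum}'\pi_le^{A_{kl}}$$
term by term. The first ratio is at most $\rho e^\delta=e^\Lambda$, and the second is at most $\rho$. The others are $e^{w_l}$, which is below $\zeta$ because $u\le0$ and $\zeta>1$. So every ratio is below $Z_m/Z_k$, a contradiction. $\square$

**Lemma 4.** *$\max_kv_k\le e^\Lambda\min_kv_k$.*

*Proof.* Let $v_m$ be maximal and $v_k$ minimal, and suppose $u>\Lambda$. By Lemma 3, $y_l\ge e^{-\Lambda}y_m$ for every $l$. Put $\omega=\log\frac2{1+e^{-\Lambda}}$, and note that $\frac12(1-e^{-\Lambda})\le\omega\le\frac\Lambda2$. Then
$$w_l>\Lambda+\log\frac{2e^{-\Lambda}}{1+e^{-\Lambda}}=\omega,\qquad s\ge t_{mk}>\Lambda-\omega\ge\frac\Lambda2 .$$
Divide (5) by $\pi_k$. The left side has $K-2\ge2$ terms, so it exceeds $2\omega/\rho$. The right side is at most $s+\delta-e^\delta s\le\delta(1-s)$. Since $1/\rho=e^{\delta-\Lambda}$, we obtain
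$$e^{\delta-\Lambda}(1-e^{-\Lambda})<\delta\,(1-\Lambda/2).$$
This is false whenever $0\le\delta\le\Lambda$:

- If $\Lambda\le1$, then $1-e^{-\Lambda}\ge\Lambda(1-\Lambda/2)$ and $\Lambda e^{-\Lambda}\ge\delta e^{-\delta}$.
- If $1<\Lambda<2$, then $e^{\delta-1}\ge\delta$, $e^{1-\Lambda}\ge2-\Lambda$ and $1-e^{-\Lambda}\ge\frac12$.
- If $\Lambda\ge2$, the right side is not positive. $\square$

**Lemma 5.** *$t_{mk}\le\Lambda$ for all $m,k$.*

*Proof.* Let $\phi(t)=1/(1+e^{-t})$. For $t>0$ and $t'\ge0$,
$$2t\,\phi(t)\le e^t-1,\qquad\phi(t+t')\le2\phi(t)\phi(t').\tag6$$
These are equivalent to $t\le\sinh t$ and $(1-e^{-t})(1-e^{-t'})\ge0$, respectively.

Choose $(m,k)$ to maximize $t_{mk}$, and suppose $t_{mk}>\Lambda$. Then $s>\Lambda$. Lemma 4 forces $\zeta>1$, and Lemma 3 forces $u>0$. Hence all $w_l>0$, and (5) gives
$$\pi_ks'>\pi_me^us>\pi_ms>0 .\tag7$$

Next, $y_l\ge e^{-\Lambda}y_m$ for every $l$. If $v_l\le v_m$, this is Lemma 3. If $v_l>v_m$, then $y_l\ge y_m$, since otherwise $t_{lk}>t_{mk}$. Therefore $y_m/(y_m+y_l)\le\phi(\Lambda)$.

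Let $\sigma=y_k/(y_k+y_m)>\frac12$. Divide the identity $y_kZ_k=y_mZ_m$ by $v_kv_m=(y_k+y_m)e^{A_{km}}$ and rearrange:
$$E:=\sigma(\pi_ke^{s'}+\pi_m)-(1-\sigma)(\pi_me^s+\pi_k)={\sum}'\pi_l\frac{v_l}{v_k}\,\frac{y_m}{y_m+y_l}\,(1-\zeta e^{-w_l}).$$
Since $1-\zeta e^{-w_l}\le w_l$, equation (5) yields
$$E\le\phi(\Lambda)(\pi_ks'-\pi_ms).\tag8$$
We contradict (8) in two cases.

(Case 1) $s'\ge s$. We have
$$E=\sigma\pi_k(e^{s'}-1)-(1-\sigma)\pi_m(e^s-1)+(2\sigma-1)(\pi_k+\pi_m).$$
Since $\sigma>\frac12$ and $(e^t-1)/t$ is increasing, (6) and (7) give
$$E>\frac{e^s-1}{2s}(\pi_ks'-\pi_ms)\ge\phi(s)(\pi_ks'-\pi_ms).$$
This contradicts (8), because $s>\Lambda$.

(Case 2) $s'<s$. By (7), $\pi_k>\pi_me^u$, so $u<\log\rho$. Then $t_{mk}>\delta+\log\rho$ forces $\zeta>e^\delta$. Hence $\sigma>\phi(\delta)$ and $\sigma e^{s'}\ge(1-\sigma)e^s$. It follows that
$$E\ge\sigma(e^{s'}-1)(\pi_k-\pi_m)>2\phi(\delta)\phi(s')\,s'(\pi_k-\pi_m)\ge\phi(\delta+s')(\pi_ks'-\pi_ms).$$
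This contradicts (8), because $\delta+s'\ge s>\Lambda$. $\square$

### B.2 PROOF OF THEOREM 2

We return to the original scale and write $\beta=1/\tau$. In Case 1, take $\kappa=x-r$. In Case 2, take any $\kappa$ with $\max\{0,(x'-r)/2\}<\kappa<x'-x$. This interval is nonempty because $\Lambda>x$ and $x'>x$. In both cases,
$$\kappa>0,\qquad\kappa+r\ge x,\qquad2\kappa+r>x'.\tag9$$

**Step 1: block form.** Rescaling $\pi$ does not affect the minimizer, so we use weights $1$ and $\rho$. By Lemma 1, $A$ and $T$ are invariant under permutations within each group. Let $a$, $-b$ and $g$ be the off-diagonal entries of $A$ for wide–wide, wide–tight and tight–tight pairs. The two normalizers are
$$Z_w=e^{\beta x}+(M-1)e^{\beta a}+\rho He^{-\beta b},\qquad Z_t=\rho e^{\beta x'}+\rho(H-1)e^{\beta g}+Me^{-\beta b}.$$
Let $\bar a=a+(x-a)/M$ and $\bar g=g+(x'-g)/H$ be the averages of the two diagonal blocks of $A$. Both lie in $[0,1]$.

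Let $\bar T_w$ and $\bar T_t$ be the corresponding averages of $T$, and let $T_\times=(y_w+y_t)e^{-\beta b}$. Since $T\succeq0$, the diagonal entry of each diagonal block is at least its off-diagonal entry. Thus $\bar T_t\ge2y_te^{\beta g}$. Averaging the tight rows of $T\Pi A=0$ over each block of columns gives
$$b=\gamma\bar a\ge0,\qquad\bar g=\gamma b,\qquad\text{where }\gamma=\frac{MT_\times}{\rho H\bar T_t}\le\frac M{2\rho H}\Big(1+\frac{Z_t}{Z_w}\Big)e^{-\beta(b+g)}.$$

**Step 2: $\beta b\to0$ and $\beta g\to0$.** Since $\bar g\ge0$, we have $g\ge-1/(H-1)$. So $e^{-\beta g}\le2$ for large $\beta$. Using $Z_w\ge\rho He^{-\beta b}$,
$$\gamma\le\frac M{2\rho H}\Big(2+\frac{2\rho e^{\beta x'}+\rho H+2M}{\rho H}\Big)=O\big(e^{-\beta\kappa}+e^{-\beta(2\kappa+r-x')}\big).$$
By (9), $\gamma$ is exponentially small in $\beta$. Hence so are $b$ and $|g|$.

**Step 3: the wide block.** For two tight classes $k,l$, the vector $e_k-e_l$ is an eigenvector of $A$ with eigenvalue $x'-g>0$. By (3), it lies in the kernel of $T$, so $\bar T_t=2y_te^{\beta g}$. In the same way, $a<x$ implies $T_{11}=T_{12}$.

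Suppose that $T_{11}=T_{12}$, so $\bar T_w=2y_we^{\beta a}$. From $T\succeq0$ we get $\bar T_w\bar T_t\ge T_\times^2\ge y_w^2e^{-2\beta b}$. That is,
$$e^{\beta a}\ge\frac{Z_t}{4Z_w}e^{-\beta(g+2b)}.$$
Here $Z_t\ge\rho e^{\beta x'}$, and $Z_w\le(M+1)\rho H$ by (9). Therefore
$$a\ge x'-\kappa-o(1).\tag{10}$$

In Case 1, Theorem 1 gives $a<\Lambda<x$, so (10) applies. Since $x'-\kappa=\Lambda$, we get $a\to\Lambda$.

In Case 2, $x'-\kappa>x\ge a$, so (10) fails for large $\beta$. Hence $T_{11}>T_{12}$ and $a=x$, which means $\mu_1=\dots=\mu_M$. $\square$

### B.3 PROOFS OF PROPOSITION 1 AND THEOREM 3

For distinct $i\in B_k$ and $j\in B_l$, let $\xi_{ij}=\langle z_i,z_j\rangle-A_{kl}$. It has mean zero. A uniform unit vector $\nu\in\mathbb R^{h-1}$ satisfies $\mathbb Ee^{\langle p,\nu\rangle}\le e^{\|p\|^2/(2(h-1))}$. Applying this to $\nu_j$ and then to $\nu_i$ gives
$$\mathbb Ee^{t\xi_{ij}}\le e^{t^2/(h-1)}\qquad(t\in\mathbb R).\tag{11}$$
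Let $Q$ be a nonempty set of indices other than $i$. Convexity of log-sum-exp, concavity of the logarithm and (11) give
$$0\le\mathbb E\log\sum_{j\in Q}e^{\beta\langle z_i,z_j\rangle}-\log\sum_{j\in Q}e^{\beta\mathbb E\langle z_i,z_j\rangle}\le\frac{\beta^2}{h-1}.\tag{12}$$

#### B.3.1 PROPOSITION 1

The second term of (1) has expectation $-\beta x_k$ for each $i\in B_k$. For the first term, apply (12) to all $j\ne i$. The deterministic sum is $NZ_k-e^{\beta x_k}$, which lies between $(1-1/N_k)NZ_k$ and $NZ_k$. Now use $-\log(1-1/N_k)\le2/N_k$ and average over $i$. $\square$

#### B.3.2 THEOREM 3, CASE 1

**Step 1: parameters.** Here $\delta=x'-x\in(0,x]$. Fix $a_*\in(0,\delta)$ with $a_*>\delta-\varepsilon x$. Choose $b_*,g_*>0$ with
$$b_*^2=g_*(x+a_*)/2,\qquad a_*+2b_*+g_*=\delta .$$
Put $\kappa=a_*+b_*$ and $\eta=x-a_*>0$. Then
$$a_*-x=\kappa-b_*-x=2\kappa+g_*-x'=-\eta .\tag{13}$$
Let $H=\lceil e^{\beta\kappa}\rceil$ and $K=H+2$, and let $\beta\to\infty$. Eventually $\beta^2\le h-1$ for all $h\ge K$. All estimates below are uniform in $h\ge K$ and $n\ge2$.

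**Step 2: the part of the loss that depends on the centers.** For $i\in B_k$, let
$$R_i=\frac{\sum_{j\notin B_k}e^{\beta\langle z_i,z_j\rangle}}{\sum_{j\in B_k\setminus\{i\}}e^{\beta\langle z_i,z_j\rangle}},\qquad r_k=\sum_{l\ne k}e^{\beta(A_{kl}-x_k)}.$$
The difference $\mathcal L_{SC}-\sum_i\log(1+R_i)$ involves only within-class inner products, whose law does not depend on the centers. We claim that
$$\log(1+r_k/e)\le\mathbb E\log(1+R_i)\le2e^4r_k .\tag{14}$$
By (12), $\mathbb E\log R_i\ge\log r_k-1$. The lower bound follows since $\log(1+e^t)$ is convex and increasing.

For the upper bound, use $\log(1+R_i)\le R_i$. The reciprocal of the denominator of $R_i$ is at most $(n-1)^{-2}\sum_{j\in B_k\setminus\{i\}}e^{-\beta\langle z_i,z_j\rangle}$. Cauchy–Schwarz and (11) give $\mathbb Ee^{\beta(\xi_{ij'}-\xi_{ij})}\le e^4$. So $\mathbb ER_i\le\frac n{n-1}e^4r_k$.

**Step 3: comparison.** The block matrix with off-diagonal entries $a_*,-b_*,g_*$ is feasible, since $a_*\le x$, $g_*\le x'$ and $b_*^2=g_*(x+a_*)/2$. By (13), it has $\sum_kr_k=O(e^{-\beta\eta})$. By (14), every minimizer therefore satisfies
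$$\log\Big(1+\sum_kr_k/e\Big)\le\sum_k\log(1+r_k/e)=O(e^{-\beta\eta}).$$
So it too has $\sum_kr_k=O(e^{-\beta\eta})$.

At a minimizer, let $-b$ be the average wide–tight entry of $A$, and let $g$ be the average off-diagonal tight–tight entry. By Jensen's inequality,
$$\sum_kr_k\ge2He^{-\beta(b+x)}+H(H-1)e^{\beta(g-x')}.$$
With (13), this gives $b\ge b_*-o(1)$ and $g\le g_*+o(1)$. Cauchy–Schwarz for the average wide mean and the average tight mean gives
$$b^2\le\frac{x+A_{12}}2\Big(g+\frac{x'-g}H\Big).$$
Hence $A_{12}\ge a_*-o(1)$. For large $\beta$, we conclude that $\langle\mu_1,\mu_2\rangle=A_{12}/x>\delta/x-\varepsilon$. $\square$

#### B.3.3 THEOREM 3, CASE 2

Apply Appendix B.2 with $r=0$. Fix $\tau$ and $K$ for which $a=x$, $g<x'$ and $T_{11}>T_{12}$.

After a rotation, the centers lie in $\mathbb R^K\subseteq\mathbb R^h$. Let $X$ be the $K\times K$ matrix with rows $\cos\theta_k\,\mu_k$. It ranges over a product of spheres. The minimizers of $F(X)=\mathcal J(XX^\top)$ form one orbit $X_*O(K)$. Let $F_{h,n}=\frac1N\mathbb E\mathcal L_{SC}-\log N+\beta\sum_k\pi_kx_k$.

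**Step 1: the Hessian of $F$ at $X_*$ vanishes only along the orbit.** Let $S=\Pi T\Pi$. It is positive on the $(M-1)$-dimensional space of wide differences and nonzero on block-constant vectors, so $\operatorname{rank}S\ge M$. The matrix $A$ is positive on tight differences and nonzero on block-constant vectors, so $\operatorname{rank}A\ge K-M$. Since $SA=0$, the kernel of $S$ is exactly the column space of $X_*$.

Along a curve through $X_*$, the diagonal of $A$ is constant. Since $SX_*=0$, the second derivative of $F$ at $X_*$ is
$$\nabla^2\mathcal J(\dot A,\dot A)+\beta\operatorname{tr}(\dot X^\top S\dot X).$$
This is positive unless $\dot A=0$ and $S\dot X=0$. In that case, let $P$ be the projection onto the row space of $X_*$. Then $\dot X=X_*\Omega$ with $\Omega=P\Omega$, and $\dot A=0$ says that $P\Omega P$ is skew-symmetric. So $\Omega'=\Omega-(I-P)\Omega^\top$ is skew-symmetric, and $\dot X=X_*\Omega'$ is tangent to the orbit.

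**Step 2: $F_{h,n}\to F$ in $C^2$ near $X_*$.** Choose rotations $O_k$ of $\mathbb R^K$, smooth in $\mu_k$, that take $\mu_k^*$ to $\mu_k$. Extend them to $\mathbb R^h$ by the identity. We can write $z_i=\cos\theta_k\,\mu_k+\sin\theta_k\,O_k\nu_i$, where the law of $\nu_i\perp\mu_k^*$ does not depend on $X$.

Let $\hat\nu_i$ be the first $K$ coordinates of $\nu_i$. As a function of $X$, $\xi_{ij}$ has $C^2$ norm $O(\|\hat\nu_i\|+\|\hat\nu_j\|+|\langle\nu_i,\nu_j\rangle|)$. This quantity is bounded and has mean $O(h^{-1/2})$. Hence $\frac1N\sum_{j\ne i}e^{\beta\langle z_i,z_j\rangle}$ differs from $Z_k$ by $O(h^{-1/2}+n^{-1})$ in expected $C^2$ norm. Both functions are bounded in $C^2$ and bounded away from zero, so the same estimate holds for their logarithms.

**Step 3: symmetry.** Let $U$ be a small geodesic disc through $X_*$, normal to the orbit. By Steps 1 and 2, $F_{h,n}$ is strictly convex on $U$, in normal coordinates, for large $h$ and $n$. It therefore has at most one minimizer in $U$.

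By Proposition 1, for large $h$ and $n$ every global minimizer of $F_{h,n}$ is close to the orbit. It is thus a rotation of that point of $U$. Permuting the first $M$ rows is an isometry that fixes $X_*$, commutes with rotations and preserves $F_{h,n}$. So it preserves $U$ and fixes the minimizer there. Hence $\mu_1=\dots=\mu_M$. $\square$

### B.4 PROOF OF COROLLARY 1

Let $\bar\theta\le45^\circ$. Then $\Lambda=\delta\le\sin^2\bar\theta\le\cos^2\bar\theta\le x_{\min}$, so (A3) gives $\langle\mu_k,\mu_l\rangle<\tan^2\bar\theta$. Theorem 2 (Case 1), with $r=0$ and $\theta'=0^\circ$, approaches $\tan^2\theta$ for every $\theta<45^\circ$. This identifies the supremum.

Two caps of angle $\bar\theta$ are disjoint exactly when $\langle\mu_k,\mu_l\rangle<\cos2\bar\theta$. Also, $\tan^2\bar\theta\le\cos2\bar\theta$ is equivalent to $\cos^4\bar\theta\ge\frac12$, that is, to $\bar\theta\le\theta^*$. This proves Cases 1 and 2. Case 3 is Theorem 2 (Case 2) with $r=0$ and $\theta'=0^\circ$. $\square$

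### B.5 PROOF OF THEOREM 4

Scale so that $\tau=1$. The function $\mathcal J_{pool}$ is strictly convex, and Lemma 1 holds for it with every $y_k$ equal to $1/\sum_l\pi_lZ_l$. With constant $y$, Lemma 3 is trivial, Lemmas 2 and 4 are unchanged, and Lemma 5 reduces to Lemma 4. Since $\Lambda=\delta\le x_{\min}$, the steps in B.1.1 apply. They give (4), (5) and $A_{kl}<\delta$ for $k\ne l$.

Order the classes so that $v_1\ge\dots\ge v_K$. Off the diagonal, $A_{kl}$ equals $\log v_k+\log v_l$ plus a constant. Apply (5) with $m=1$ and $k=K$. Every $w_l$ equals $u=\log(v_1/v_K)\ge0$, and $s=x_1-A_{1K}>0$. Hence
$$(K-2)u\le s'-e^us\le\delta,$$
which proves (A4).

The largest off-diagonal entry is $A_{12}$, and $A_{1l}\ge A_{12}-u$ for $l\ge3$. Row 1 of (4) gives
$$0\ge v_1x_{\min}+A_{12}\sum_{l\ge2}v_l-(K-2)v_1u\ge v_1(x_{\min}-\delta)+A_{12}\sum_{l\ge2}v_l .$$
Since $\sum_{l\ge2}v_l\le(K-1)v_1$ and $x_{\min}-\delta=2x_{\min}-x_{\max}\ge0$, this proves (A5).

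If all $\theta_k\le45^\circ$, then $x_{\max}\le2x_{\min}$ holds. By (A5), any two centers are at least $90^\circ\ge\theta_k+\theta_l$ apart. $\square$
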